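\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\newtheorem{lemma}{{\sc Lemma}}[section]
\newtheorem{cor}{{\sc Corollary}}[section]
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{defn}{{\sc Definition}}[section]
\newtheorem{example}{{\sc Example}}[section]
\newenvironment{proof}[1][Proof]{\noindent{\sl #1\/}:\enspace}{\hfill$\blacksquare$\par\vspace{12pt}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\D}{\mathcal{R}}

\begin{document}

\title{\bf Finite Range Mechanisms when\\ Indifference Curves Cross Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A seller offers an indivisible good to one buyer, whose preference over payments and winning probabilities is continuous and monotone but need not be quasilinear. \citet{G2} shows that finite range mechanisms approximate revenue on closed intervals of rich single-crossing domains. We ask how many crossings can be allowed if the error is to vanish uniformly over domains. The answer is two. If indifference curves of distinct preferences meet at most twice, then every strategy-proof and individually rational mechanism with bounded payments can be replaced by one that sells at most $n$ bundles and loses $O(1/n)$ from every type. This holds for revenue, and for profit under any continuous nondecreasing cost. It requires no order on types, no richness and no prior. When willingness to pay is at most one, the worst-case revenue loss from $n$ bundles is the same under one and two crossings, and lies between $1/(2n+2)$ and $1/(2n)$. Under three crossings it equals $1/e$ for every $n$.
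\end{abstract}

Key words: strategy-proof, finite range, double-crossing, non-quasilinear, menu size

\section{Introduction}

A seller has one indivisible good and faces one buyer. A bundle $(t,q)$ asks the buyer to pay $t$ and gives her the good with probability $q$. Her preference over bundles, which we also call her type, is private information. \citet{G2} proves that on a closed interval of a rich single-crossing domain, the revenue of any strategy-proof and individually rational mechanism is approximated by mechanisms with finite range. He rounds the payment rule down to a step function, and then finds a finite range mechanism that collects at least this step function from every type. The argument is purely ordinal. For bounded payments it gives an error of order $1/n$ with $n$ bundles, however strong the income effects are. Single-crossing enters because it orders the types and makes every strategy-proof mechanism monotone. We ask on which domains the conclusion of this argument is true, and we find that the boundary lies between two crossings and three.

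Our main result is Theorem \ref{thm:main}. Suppose that indifference curves of distinct preferences meet at most twice, and take a strategy-proof and individually rational mechanism with bounded payments. Cut its range into $n$ consecutive blocks, enclose each block in a rectangle, and rank the rectangles and the outside option in any way. Then the seller can offer at most one bundle from each rectangle so that no type moves to a lower rank. Since the ranking is arbitrary, this gives a loss of order $1/n$ from every type even for objectives, such as profit, that rise and fall along the range. The only property of the domain that we use is the absence of a pattern of four bundles, which we call an alternation. Theorem \ref{thm:round} shows that its absence is necessary and sufficient for rounding payments to every grid, under every outside option and every cap on $q$. Theorem \ref{thm:three} gives, for each $n$, a one-parameter domain with three crossings on which $n$ bundles do essentially no better than one posted price, while the optimal mechanism does much better. Theorem \ref{thm:loss} then compares the worst-case losses for all numbers of crossings.

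Rates for finite menus are known mainly for quasilinear buyers. \citet{Wilson} and \citet{BYZ} obtain losses of order $1/n^2$ in one-dimensional single-crossing models with additional structure. Theorem \ref{thm:loss} shows that this rate cannot hold uniformly over ordinal single-crossing domains. The discounting arguments of \citet{MP} and \citet{HN} need no crossing condition, but they use quasilinearity to compare rebates across bundles. \citet{CM} obtain small menus for a buyer with a linear valuation and a private budget, when both are bounded above and away from zero. \citet{HN} and \citet{CM} also give settings in which bounded menus secure no positive fraction of the optimal revenue. Our negative result concerns an additive loss with bounded payments.

Versions of double-crossing appear in \citet{MM}, \citet{AM}, \citet{Sch}, \citet{CIS} and \citet{KL}. These papers describe optimal contracts or equilibria for ordered types. We do not order the types, and we do not need to know which incentive constraints bind. An alternation is the $ABAB$ pattern of combinatorial geometry. Its link with curves that cross twice is known from \citet{AKP}, who also find a threshold between two and three crossings in a coloring problem. We know of no earlier bound on menu size that holds on all double-crossing domains.

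The construction in \citet{G2} keeps finitely many of the original bundles. With two crossings every such mechanism can earn zero, as Example \ref{ex:sub} shows, so new bundles are needed. We treat the rectangles from the highest rank down. In each one we raise the probability and lower the payment until a type already served is about to switch. Her indifference between two bundles then acts as a barrier: no type whose original bundle lies between the two is attracted to a remaining bundle outside them. Section \ref{sec:pre} gives the definitions and two geometric lemmas. Section \ref{sec:res} contains the results and their proofs, and Section \ref{sec:con} discusses their limits.

\section{Preliminaries}\label{sec:pre}

We use the environment of \citet{G1,G2}. The set of bundles is $\mathbb{Z}=[0,\infty[\,\times[0,1]$. The payment and the probability of a bundle $z$ are $t(z)$ and $q(z)$. A preference $R$ is a complete and transitive relation on $\mathbb{Z}$, with strict part $P$ and indifference $I$.

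\begin{defn}[CM Preference]\rm
A preference is {\bf CM} if its upper and lower contour sets are closed, a lower payment is strictly better at each probability, and a higher probability is strictly better at each payment. A {\bf domain} $\D$ is a nonempty set of CM preferences.
\end{defn}

\noindent Every CM preference has a continuous utility representation. We say that $x$ {\bf dominates} $y$ if $t(x)\le t(y)$ and $q(x)\ge q(y)$. In that case $xRy$ for every CM preference, and $xPy$ unless $x=y$. We write $x<y$ if $t(x)<t(y)$ and $q(x)<q(y)$. If neither of two bundles dominates the other, then they are ordered by $<$.

A {\bf chain} is a set of bundles totally ordered by $<$. For chains $X$ and $X'$ we write $X<X'$ if $x<x'$ for all $x\in X$ and $x'\in X'$. For a nonempty bounded set $X$, let $\Bx(X)$ be the smallest closed rectangle with sides parallel to the axes that contains $X$.

\begin{defn}[Mechanism]\rm
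A {\bf mechanism} is a map $F=(t_F,q_F):\D\to\mathbb{Z}$. It is {\bf strategy-proof} if $F(R)\,R\,F(R')$ for all $R,R'\in\D$. It is {\bf individually rational} if $F(R)\,R\,(0,0)$ for all $R\in\D$.
\end{defn}

\noindent The range $Rn(F)$ of a strategy-proof mechanism is a chain, since none of its bundles can dominate another.

\begin{defn}[$k$-Crossing Domain]\rm
A domain is {\bf $k$-crossing} if any two indifference curves of distinct preferences in it have at most $k$ bundles in common.
\end{defn}

\noindent The case $k=1$ is the single-crossing property of \citet{G1}. A single-crossing domain is {\bf rich} if, whenever $x<y$, one of its preferences is indifferent between $x$ and $y$. We call the case $k=2$ {\bf double-crossing}. For instance, fix a continuous strictly increasing function $\phi$. The utilities $\theta_1q+\theta_2q^2-\phi(t)$ with $\theta_1>0$ and $\theta_1+2\theta_2>0$ form a double-crossing domain with two free parameters. The next example shows that deleting bundles does not work under double-crossing.

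\begin{example}\label{ex:sub}\rm
Let $u_\theta(t,q)=q-t-t(t-\theta)^2$, with $\theta$ uniform on $[0,1]$. These preferences are CM because
\begin{equation}\label{eq:cubic}
-\frac{d}{dt}\,t(t-\theta)^2=(\theta-t)(3t-\theta)\le \frac{\theta^2}{3}.
\end{equation}
The difference of two of these utilities is a polynomial of degree two in $t$, and an indifference curve has at most one bundle at each payment. So the domain is double-crossing. The mechanism $F(\theta)=(\theta,\theta)$ is strategy-proof and individually rational, and it earns $1/2$. For $t>0$, only the type $\theta=t$ weakly prefers $(t,t)$ to $(0,0)$. Hence every individually rational mechanism whose range is a finite subset of $Rn(F)$ earns zero.
\end{example}

\begin{defn}[Alternation]\rm
An {\bf alternation} consists of preferences $R,R'$ and bundles $a<b<c<d$ such that $R$ ranks both $a$ and $c$ strictly above both $b$ and $d$, while $R'$ ranks both $b$ and $d$ strictly above both $a$ and $c$. A domain is {\bf alternation-free} if there is no alternation with $R$ and $R'$ in the domain.
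\end{defn}

\noindent Given an alternation, and continuous utilities $u$ for $R$ and $v$ for $R'$, we can choose numbers $\alpha,\beta$ with
\begin{equation}\label{eq:levels}
u(b),u(d)<\alpha<u(a),u(c)\qquad\text{and}\qquad v(a),v(c)<\beta<v(b),v(d).
\end{equation}
The following lemma adapts to our setting the fact that curves which cross at most twice admit no $ABAB$ pattern; see \citet{AKP}.

\begin{lemma}\label{lem:alt}\rm
Every double-crossing domain is alternation-free.
\end{lemma}

\begin{proof}
We use the Poincar\'e--Miranda theorem \citep{Kulpa}: two continuous functions on a rectangle have a common zero if the first has opposite signs on the left and right edges, and the second has opposite signs on the bottom and top edges.

Take an alternation and numbers as in \eqref{eq:levels}, and consider $\Bx(\{a,b\})$. Bundles on its left edge dominate $a$, so $u>\alpha$ there. Bundles on its right edge are dominated by $b$, so $u<\alpha$ there. Likewise $v<\beta$ on the bottom edge and $v>\beta$ on the top edge. Hence $u=\alpha$ and $v=\beta$ at some bundle of the rectangle, and this bundle lies on no edge. The same argument applies to $\Bx(\{c,d\})$, and to $\Bx(\{b,c\})$ with the two preferences exchanged. The three rectangles have disjoint interiors. So an indifference curve of $R$ and one of $R'\ne R$ share three bundles.
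\end{proof}

\noindent The next lemma is the barrier described in the Introduction.

\begin{lemma}\label{lem:bar}\rm
Let $R$ and $R'$, possibly equal, belong to an alternation-free domain. Let $w,w',x,y$ be bundles with $t(w)\le t(x)\le t(w')$, and with $t(y)\le t(w)$ or $t(y)\ge t(w')$. If $R'$ ranks both $w$ and $w'$ weakly above both $x$ and $y$, then $R$ does not rank both $x$ and $y$ strictly above both $w$ and $w'$.
\end{lemma}

\begin{proof}
Suppose that it does. Payments are nondecreasing along one of the lists $(y,w,x,w')$ and $(w,x,w',y)$. Of any two neighbors in this list, $R$ strictly prefers one and $R'$ weakly prefers the other. So neither dominates the other, and the list is increasing in $<$. Now raise the payments of $x$ and $y$ slightly. The list stays increasing, the comparisons under $R$ stay strict by continuity, and those under $R'$ become strict. This is an alternation.
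\end{proof}

\section{The Results}\label{sec:res}

We first fix some terms. Suppose we are given sets of bundles $B_0=\{o\},B_1,\dots,B_n$, real numbers $s_0,\dots,s_n$ called {\bf scores}, and an index $i(R)\in\{0,\dots,n\}$ for each type $R$. The bundle $o$ is the outside option. A {\bf selection} is a family $(z_j)_{j\in J}$ with $z_j\in B_j$, where $J$ contains $0$ and otherwise only indices with $s_j>s_0$. The selection {\bf serves} $R$ if there is $j\in J$ such that
\[
s_j\ge s_{i(R)}\qquad\text{and}\qquad z_j\,R\,z_{j'}\ \text{ for all } j'\in J .
\]
Every selection serves the types with $s_{i(R)}\le s_0$.

A selection induces a mechanism $G$. Each type receives a best bundle of the selection, with ties broken by higher score and then by higher index. This mechanism is strategy-proof, and $G(R)\,R\,o$ for all $R$. If $R$ is served, then $G(R)=z_j$ for an index with $s_j\ge s_{i(R)}$.

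\begin{theorem}\label{thm:main}\rm
Let $\D$ be double-crossing, or more generally alternation-free. Let $F$ be strategy-proof and individually rational, with bounded payments. Partition $Rn(F)$ into nonempty blocks $X_1<\dots<X_n$, and define $i(R)$ by $F(R)\in X_{i(R)}$. Put $B_0=\{(0,0)\}$ and $B_i=\Bx(X_i)$. Then for any scores $s_0,\dots,s_n$ there is a selection that serves every $R\in\D$.
\end{theorem}

\noindent The proof rests on two lemmas, which we use again for Theorem \ref{thm:round}. The first reduces the problem to finitely many types, and the second contains the construction.

\begin{lemma}\label{lem:comp}\rm
Let $B_0,\dots,B_n$ be compact. If every finite subset of a domain is served by some selection, then one selection serves the whole domain.
\end{lemma}

\begin{proof}
The selections form a compact space, namely the disjoint union of the finitely many products $\prod_{j\in J}B_j$. Those that serve a given $R$ form a closed subset, because $R$ has a continuous utility representation. These closed sets have the finite intersection property, so they have a common point.
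\end{proof}

\begin{lemma}\label{lem:fin}\rm
Let $\D$ be finite and alternation-free. Let $X_1<\dots<X_n$ be nonempty finite chains whose payments are all at least $t(o)$. Put $X_0=\{o\}$ and $B_i=\Bx(X_i)$. Suppose that for each $R\in\D$ the set $X_{i(R)}$ contains a bundle $x_R$ that is best for $R$ in $X_0\cup\dots\cup X_n$. Then for any scores some selection serves every $R\in\D$. If $s_1<\dots<s_n$, each selected bundle can be taken on the left edge of its rectangle.
\end{lemma}

\begin{proof}
We may assume that $s_{i(R)}>s_0$ for all $R$, since other types are always served.

\medskip\noindent{\bf Step 1: The induction.} We maintain a set $A$ of active indices, and a set $J$ of indices for which $z_j\in B_j$ has been chosen. At the start $A=\{i\mid s_i>s_0\}$ and $J=\emptyset$. Call $R$ {\bf settled} if $i(R)\notin A$, and put $Y_A=\{o\}\cup\bigcup_{i\in A}X_i$. We preserve two properties.
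\begin{itemize}
\item[(a)] $A\cap J=\emptyset$, and $s_j\ge s_i$ for all $j\in J$ and $i\in A$.
\item[(b)] Each settled $R$ has an index $j(R)\in J$ with $s_{j(R)}\ge s_{i(R)}$. She weakly prefers $z_{j(R)}$ to every $z_j$ with $j\in J$, and to every bundle of $Y_A$.
\end{itemize}
Both hold at the start. Each round moves one index from $A$ to $J$ and may delete further indices from $A$. When $A$ is empty we add the index $0$ with $z_0=o$. By (b), the resulting selection serves every type.

\medskip\noindent{\bf Step 2: The new bundle.} Let $m\in A$ have the highest score in $A$, and write $B_m=[t^-,t^+]\times[q^-,q^+]$. The corners $(t^-,q^-)$ and $(t^+,q^+)$ are the least and greatest bundles of $X_m$, so they belong to $Y_A$. Call a settled type {\bf lower} if $j(R)<m$ and {\bf upper} if $j(R)>m$. Every settled type is one or the other. For $t\in[t^-,t^+]$ and $q\in[q^-,q^+]$ define
\begin{align*}
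Q(t)&=\max\{q'\in[q^-,q^+]\mid z_{j(R)}\,R\,(t,q')\text{ for every upper }R\},\\
T(q)&=\min\{t'\in[t^-,t^+]\mid z_{j(R)}\,R\,(t',q)\text{ for every lower }R\}.
\end{align*}
Both sets are closed. By (b), the first contains $q^-$, since $(t^-,q^-)$ dominates $(t,q^-)$. The second contains $t^+$, since $(t^+,q^+)$ dominates $(t^+,q)$.

By monotonicity of preferences, $Q$ and $T$ are nondecreasing. Thus $T\circ Q$ is a nondecreasing map of $[t^-,t^+]$ into itself, and by Tarski's theorem it has a fixed point $t^*$. Put $q^*=Q(t^*)$, so that $t^*=T(q^*)$, and let
\[
z_m=(t^*,q^*).
\]
No settled type $R$ strictly prefers $z_m$ to $z_{j(R)}$.

If $q^*<q^+$, then some upper type $R^+$ is indifferent between $z_m$ and $z_{j(R^+)}$. Otherwise the finitely many comparisons that define $Q(t^*)$ would all be strict, and $q^*$ could be raised. In this case put $r=j(R^+)>m$. If $q^*=q^+$, put $r=m$. Likewise, if $t^*>t^-$, then some lower type $R^-$ is indifferent between $z_m$ and $z_{j(R^-)}$, and we put $l=j(R^-)<m$. If $t^*=t^-$, put $l=m$. The new sets are
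\[
J'=J\cup\{m\},\qquad A'=A\setminus\{l,l+1,\dots,r\}.
\]

\medskip\noindent{\bf Step 3: The two properties are preserved.} Property (a) holds by the choice of $m$. Property (b) still holds for the types that were already settled, by Step 2 and because $Y_{A'}\subseteq Y_A$.

Let $R$ be newly settled, so that $i(R)\in A$ and $l\le i(R)\le r$. Choose $j(R)\in J'$ so that $z_{j(R)}$ is best for $R$ among the $z_j$ with $j\in J'$. Then $s_{j(R)}\ge s_m\ge s_{i(R)}$. Suppose, contrary to (b), that $y\,P\,z_{j(R)}$ for some $y\in Y_{A'}$. Write $x=x_R$. Since $xRy$,
\begin{equation}\label{eq:bad}
R\text{ ranks both $x$ and $y$ strictly above every $z_j$ with $j\in J'$.}
\end{equation}
The bundle $y$ belongs to some $X_i$ with $i<l$ or $i>r$. This covers $y=o$, because $l\ge1$. Hence
\begin{equation}\label{eq:out}
t(y)\le t(z_l)\le t(z_m)\qquad\text{or}\qquad t(y)\ge t(z_r)\ge t(z_m).
\end{equation}
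We claim that one of the following holds:
\begin{itemize}
\item[(L)] $l<m$ and $t(z_l)\le t(x)\le t(z_m)$;
\item[(U)] $r>m$ and $t(z_m)\le t(x)\le t(z_r)$.
\end{itemize}
If $i(R)\ne m$, then $i(R)\notin J'$, while $l,r\in J'$. So $l<i(R)<m$ or $m<i(R)<r$, and the claim follows from the order of the blocks. Let $i(R)=m$. By \eqref{eq:bad}, $z_m$ does not dominate $x$. If $t(x)<t^*$, then $t^*>t^-$, so $l<m$ and (L) holds. If $t(x)\ge t^*$, then $q(x)>q^*$. Thus $q^*<q^+$, so $r>m$ and (U) holds.

Both $x$ and $y$ lie in $Y_A$. In case (L), property (b) and her indifference show that $R^-$ ranks both $z_l$ and $z_m$ weakly above both $x$ and $y$. Together with \eqref{eq:bad} and \eqref{eq:out}, this contradicts Lemma \ref{lem:bar} with $(w,w')=(z_l,z_m)$. In case (U) we reach the same contradiction with $R^+$ and $(w,w')=(z_m,z_r)$. So (b) is preserved.

\medskip\noindent{\bf Step 4: Increasing scores.} If $s_1<\dots<s_n$, then (a) implies that every index in $J$ exceeds $m$. There are no lower types in any round, so $t^*=t^-$.
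\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\D'\subseteq\D$ be finite. Apply Lemma \ref{lem:fin} to the nonempty sets among the $X_i\cap F(\D')$, with $o=(0,0)$ and $x_R=F(R)$. Their rectangles lie inside the corresponding $B_i$, so we obtain a selection that serves $\D'$. Lemma \ref{lem:comp} completes the proof.
\end{proof}

\noindent The scores need not increase with the payment. We can therefore treat a seller who incurs a cost $C(q)$ and earns the profit $\pi(t,q)=t-C(q)$. The next corollary covers this objective and every Lipschitz objective.

\begin{cor}\label{cor:profit}\rm
Let $C:[0,1]\to\mathbb{R}$ be continuous and nondecreasing with $C(0)=0$. Let $\pi:\mathbb{Z}\to\mathbb{R}$ satisfy $|\pi(t,q)-\pi(t',q')|\le|t-t'|+|C(q)-C(q')|$. Let $F$ be strategy-proof and individually rational on an alternation-free domain, with $t_F\le W$ for some $W>0$. For every $n\ge1$ there is a strategy-proof and individually rational $G$, with at most $n$ bundles other than $(0,0)$, such that
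\[
\pi(G(R))\ \ge\ \pi(F(R))-\frac{W+C(1)}{n+1}\qquad\text{for every }R.
\]
\end{cor}

\begin{proof}
Put $h=(W+C(1))/(n+1)$ and $\sigma(t,q)=t+C(q)$. The function $\sigma$ increases along $Rn(F)$. Form blocks according to which of the intervals $[0,h]$, $]h,2h],\dots,]nh,(n+1)h]$ contains $\sigma$, and omit empty blocks. Since a block is a chain, the lower left and upper right corners of its rectangle are limits of its bundles. So $\sigma$ differs by at most $h$ between these corners, and $\pi$ varies by at most $h$ on the rectangle.

Let $s_0=\pi(0,0)$. Give the score $s_0$ also to the block with $\sigma\le h$, on which $\pi\le s_0+h$. Give every other block the minimum of $\pi$ on its rectangle. Let $G$ be induced by the selection of Theorem \ref{thm:main}. The block with $\sigma\le h$ is not used, so at most $n$ bundles besides $(0,0)$ are selected, and $\pi(z_j)\ge s_j$ for all $j\in J$. Therefore $\pi(G(R))\ge s_{i(R)}\ge\pi(F(R))-h$.
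\end{proof}

\noindent We now return to the step functions of \citet{G2}. A {\bf grid} is a nonempty finite set $\Gamma$ of payments. For $t\ge\min\Gamma$, let $\lfloor t\rfloor_\Gamma$ be the largest element of $\Gamma$ that does not exceed $t$. The next theorem identifies the domains on which the step function $\lfloor t_F\rfloor_\Gamma$ can always be collected. We let the outside option and the largest available probability vary, so that the property can be tested in any part of $\mathbb{Z}$.

\begin{theorem}\label{thm:round}\rm
For a domain $\D$ the following are equivalent.
\begin{itemize}
\item[(i)] $\D$ is alternation-free.
\item[(ii)] Let $o$ be any bundle, let $\bar q\in[q(o),1]$, and let $\Gamma$ be a grid with least element $t(o)$. Let $F$ be strategy-proof, with $F(R)\,R\,o$, $t_F(R)\ge t(o)$ and $q_F(R)\le\bar q$ for all $R$. Then there is a strategy-proof $G$ such that for all $R$,
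\[
G(R)\,R\,o,\qquad q_G(R)\le\bar q,\qquad t_G(R)\in\Gamma,\qquad t_G(R)\ge\lfloor t_F(R)\rfloor_\Gamma .
\]
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Step 1: (i) implies (ii).} Write $\Gamma=\{\gamma_0<\dots<\gamma_n\}$. Put $B_0=\{o\}$, $B_j=\{\gamma_j\}\times[0,\bar q]$ for $j\ge1$, and $s_j=j$. Define $i(R)$ by $\gamma_{i(R)}=\lfloor t_F(R)\rfloor_\Gamma$. A selection that serves every type induces the required $G$. By Lemma \ref{lem:comp}, it suffices to serve a finite set $\D'$ of types with $i(R)\ge1$.

Each of these types pays more than $t(o)$ and weakly prefers her bundle to $o$. So $Y=\{o\}\cup F(\D')$ is a chain with least element $o$. For $i\ge1$ let $X_i=\{F(R)\mid R\in\D',\ i(R)=i\}$, and omit the empty sets.

Suppose that the least payment in $X_i$ exceeds $\gamma_i$. Let $y$ be the greatest bundle of $Y$ below $X_i$, so that $t(y)<\gamma_i$. For small $\eta>0$, the bundle $(\gamma_i,q(y)+\eta)$ lies strictly between $y$ and $X_i$ in the order $<$, and every type in $\D'$ prefers $y$ to it. Add this bundle to $X_i$. After these additions each $F(R)$ is still best for $R$, and the left edge of each $\Bx(X_i)$ lies in $B_i$. Lemma \ref{lem:fin}, with increasing scores, gives a selection that serves $\D'$.

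\medskip\noindent{\bf Step 2: (ii) implies (i).} Take an alternation and numbers as in \eqref{eq:levels}. Since $u(t(b),q(a))<\alpha<u(a)$, there is a bundle $o$ with $q(o)=q(a)$, $t(a)<t(o)<t(b)$ and $u(o)=\alpha$. Since $v(t(d),q(c))<\beta<v(d)$, there is a bundle $d'=(t(d),\bar q)$ with $q(c)<\bar q<q(d)$ and $v(d')=\beta$. Then $v(o)<\beta$ and $u(d')<\alpha$.

Let $F$ give each type in $\D$ a best bundle of $\{o,c,d'\}$. Then $F(R)=c$ and $F(R')=d'$. Let $\Gamma=\{t(o),t(b),t(d)\}$, and suppose that $G$ is as in (ii). Any bundle of $G$ with payment $t(d)$ is dominated by $d'$. The type $R'$ pays $t(d)$, so $v(G(R'))\le\beta$. The type $R$ pays $t(b)$ or $t(d)$, and $u(G(R))\ge\alpha>u(d')$ excludes $t(d)$. So she pays $t(b)$, and $u(b)<\alpha$ forces $q_G(R)>q(b)$. But then $v(G(R))>v(b)>\beta$, which contradicts strategy-proofness.
\end{proof}

\noindent A {\bf prior} on $\D$ is a probability measure on a sigma algebra that contains all the sets $\{R\mid xRy\}$. Mechanisms induced by selections are then measurable. Let $\Rev$ be the supremum of $E[t_F]$ over strategy-proof and individually rational mechanisms with measurable payments. Let $\Rev_n$ be the same supremum over those whose range has at most $n$ bundles with a positive payment. The following corollary extends the theorem of \citet{G2}. Payments need not be bounded in it.

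\begin{cor}\rm
For every prior on an alternation-free domain, $\Rev_n\to\Rev$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:round} with $o=(0,0)$, $\bar q=1$ and $\Gamma_N=\{i2^{-N}\mid i=0,1,\dots,N2^N\}$. For every $F$, the expectations $E\lfloor t_F\rfloor_{\Gamma_N}$ increase to $E[t_F]$ by monotone convergence.
\end{proof}

\noindent We turn to three crossings. For $K\ge1$ and $\theta\in[0,1]$, consider the utility
\begin{equation}\label{eq:three}
u_\theta(t,q)=q-1+e^{-Kt}-e^{-K\theta}\,t(t-\theta)^2 .
\end{equation}
It is linear in the probability, and $u_\theta(0,0)=0$. As in Example \ref{ex:sub}, a bundle with a positive payment must carry a discount if it is to attract an interval of types. When $K$ is large, however, a discount that suffices for low types is worth more to high types than anything the seller can offer them at a high payment.

\begin{theorem}\label{thm:three}\rm
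The utilities \eqref{eq:three} form a $3$-crossing domain. Let $\theta$ have an atomless distribution on $[0,\bar\theta]$, where $\bar\theta<1$, and let $M=\sup_{p\ge0}p\Pr(\theta\ge p)$. Fix $n\ge1$ and $\epsilon>0$. For all sufficiently large $K$, every type in $[0,\bar\theta]$ weakly prefers $(0,0)$ to $(1,1)$, and
\[
\Rev\ge E[\theta],\qquad M\le\Rev_1\le\Rev_n\le M+\epsilon .
\]
\end{theorem}

\begin{proof}
{\bf Step 1: The domain.} We have $\partial u_\theta/\partial t=-Ke^{-Kt}+e^{-K\theta}(\theta-t)(3t-\theta)$. The second term is positive only if $t<\theta$, and then it is at most $e^{-Kt}/3$ by \eqref{eq:cubic}. So the preferences are CM. For $\theta\ne\theta'$, the difference $u_\theta-u_{\theta'}$ is a polynomial in $t$ whose cubic coefficient is $e^{-K\theta'}-e^{-K\theta}\ne0$. It takes each value at most three times, so the domain is $3$-crossing.

\medskip\noindent{\bf Step 2: The lower bounds.} Put $g(t,q)=q-1+e^{-Kt}$, and note that
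\begin{equation}\label{eq:g}
u_\theta(t,q)\le g(t,q)\le e^{-Kt}.
\end{equation}
Let $F(\theta)=(\theta,1-e^{-K\theta})$. Then $g=0$ on $Rn(F)$ and $u_\theta(F(\theta))=0$. So $F$ is strategy-proof and individually rational, and it earns $E[\theta]$. Also $u_\theta(p,1)\ge e^{-Kp}-e^{-K\theta}\ge0$ whenever $p\le\theta$. Offering the single bundle $(p,1)$ therefore earns at least $p\Pr(\theta\ge p)$, and $\Rev_1\ge M$.

\medskip\noindent{\bf Step 3: The choice of $K$.} Let $\omega(\delta)$ be the supremum of the probabilities of closed intervals of length $2\delta$. Since there are no atoms, $\omega(\delta)\to0$ as $\delta\to0$. Choose $0<\delta<\min\{1/2,1-\bar\theta\}$ with $\delta+(n+1)\omega(\delta)\le\epsilon$, and let $K$ satisfy $e^{-K\delta}\le\delta^3$. For $\theta\le\bar\theta$ we have $u_\theta(1,1)\le e^{-K\theta}(e^{-K\delta}-\delta^2)\le0$. In particular, individually rational payments are at most $1$.

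\medskip\noindent{\bf Step 4: The upper bound.} Let $G$ be strategy-proof and individually rational, with at most $n$ bundles with a positive payment. Its range is a finite chain. Let $z^*$ maximize $g$ on it. By individual rationality and \eqref{eq:g}, $0\le g(z^*)\le1$. Write $g(z^*)=e^{-Kp}$ with $p\in[0,\infty]$.

Suppose that $\theta\le p-\delta$, and put $t=t_G(\theta)$. Individual rationality gives
\[
t(t-\theta)^2\le e^{K\theta}g(z^*)\le\delta^3 .
\]
Hence $t\le\delta$ or $|t-\theta|\le\delta$.

Suppose that $\theta\ge p+\delta$. By \eqref{eq:g}, $t(z^*)\le p<\theta$, so $t(z^*)(t(z^*)-\theta)^2\le1$. Strategy-proofness and $e^{-K\delta}\le1/2$ give
\[
e^{-Kt_G(\theta)}\ge u_\theta(G(\theta))\ge u_\theta(z^*)\ge e^{-Kp}-e^{-K(p+\delta)}\ge e^{-K(p+\delta)} .
\]
Hence $t_G(\theta)\le p+\delta$. The types with $\theta\ge p+\delta$ thus contribute at most $M$ to the expected revenue.

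The types within $\delta$ of $p$, or within $\delta$ of a positive payment of $G$, have probability at most $(n+1)\omega(\delta)$, and each pays at most $1$. Every remaining type pays at most $\delta$. Therefore $E[t_G]\le M+(n+1)\omega(\delta)+\delta\le M+\epsilon$.
\end{proof}

\noindent Finally we compare worst cases. Let $L_k(n)$ be the supremum of $\Rev-\Rev_n$ over all priors on all $k$-crossing domains in which willingness to pay is at most one, that is, $(0,0)\,R\,(1,1)$ for every $R$. For a random variable $V$ with values in $[0,1]$, put
\[
\rho_n(V)=\inf_\Gamma E\big[V-\lfloor V\rfloor_\Gamma\big],\qquad \rho_n=\sup_V\rho_n(V),
\]
where $\Gamma$ consists of $0$ and at most $n$ positive numbers. Thus $\rho_n$ is the worst error of rounding down, in a problem with no incentive constraints.

\begin{theorem}\label{thm:loss}\rm
For every $n\ge1$,
\[
L_1(n)=L_2(n)=\rho_n\in\Big[\frac1{2n+2},\frac1{2n}\Big],
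\qquad\text{and}\qquad
L_k(n)=\rho_1=\frac1e\quad\text{for all }k\ge3 .
\]
The value $L_1(n)$ is approached on closed intervals of rich single-crossing domains, with atomless priors of full support.
\end{theorem}

\begin{proof}
{\bf Step 1: The numbers $\rho_n$.} These estimates are standard, and the one for $n=1$ is the minimax regret calculation of \citet{BS}. If $V$ is uniform, the error is half the sum of the squared lengths of the at most $n+1$ intervals into which $\Gamma$ cuts $[0,1]$. This is at least $1/(2n+2)$. If $U$ is uniform on $[0,1]$, the random grid $\{0\}\cup\{(U+i)/n\mid i=0,\dots,n-1\}$ has expected error at most $1/(2n)$ at each point of $[0,1]$. This proves the two bounds on $\rho_n$.

If $p$ has density $1/p$ on $[1/e,1]$, the grid $\{0,p\}$ has expected error at most $1/e$ at each point. If $\Pr(V\ge p)=\min\{1,1/(ep)\}$ for $0<p\le1$, then $E[V]=2/e$ and $p\Pr(V\ge p)\le1/e$ for all $p$. Hence $\rho_1=1/e$.

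\medskip\noindent{\bf Step 2: Upper bounds.} Let $F$ be strategy-proof and individually rational, so that $t_F\le1$. On a double-crossing domain, Lemma \ref{lem:alt} and Theorem \ref{thm:round} give $\Rev_n\ge E[t_F]-\rho_n(t_F)$. Thus $L_1(n)\le L_2(n)\le\rho_n$. On any domain, the bundle $(p,1)$ dominates $F(R)$ whenever $t_F(R)\ge p$. Offering it alone earns at least $E\lfloor t_F\rfloor_{\{0,p\}}$. Thus $L_k(n)\le\rho_1$ for every $k$.

\medskip\noindent{\bf Step 3: Removing atoms.} For a grid $\Gamma$ containing $0$ and for $0<\eta<1$, let $\Gamma'=\{\max\{\gamma-\eta,0\}\mid\gamma\in\Gamma\}$. Then
\begin{equation}\label{eq:shift}
\gamma\in\Gamma\ \text{ and }\ \gamma\le V+\eta\quad\text{imply}\quad \gamma\le\lfloor V\rfloor_{\Gamma'}+\eta .
\end{equation}
Given $V$, take an independent uniform $U$. Using an independent coin, let $\theta=(1-\eta)V+\eta U/2$ with probability $1-\eta$, and $\theta=(1-\eta/2)U$ otherwise. Then $\theta$ is atomless with support $[0,1-\eta/2]$, and $|\theta-V|\le\eta$ with probability at least $1-\eta$. So $E[\theta]\ge E[V]-2\eta$, and \eqref{eq:shift} gives $E\lfloor\theta\rfloor_\Gamma\le E\lfloor V\rfloor_{\Gamma'}+2\eta$. Hence $\rho_n(\theta)\ge\rho_n(V)-4\eta$.

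It therefore suffices to prove $L_1(n)\ge\rho_n(\theta)$ and $L_3(n)\ge\rho_1(\theta)$ for every atomless $\theta$ whose support is an interval $[0,\bar\theta]$ with $\bar\theta<1$.

\medskip\noindent{\bf Step 4: Lower bounds.} Theorem \ref{thm:three} gives $L_3(n)\ge E[\theta]-M=\rho_1(\theta)$, and $L_k(n)\ge L_3(n)$ for $k\ge3$.

For one crossing, take $K\ge2$ so large that $\eta=(\ln K)/K<1-\bar\theta$. The utilities $q-\lambda e^{Kt}$ with $\lambda>0$ form a single-crossing domain, since the difference of any two is strictly monotone in $t$. The domain is rich, since the equation for indifference between $x<y$ has a positive solution $\lambda$. The types $q-e^{K(t-\theta)}$ with $\theta\in[0,\bar\theta]$ form a closed interval of it.

If type $\theta$ weakly prefers $(t,q)$ to $(0,0)$, then $e^{K(t-\theta)}\le2$, so $t\le\theta+\eta<1$. Thus willingness to pay is at most one, and \eqref{eq:shift} gives $\Rev_n\le E[\theta]-\rho_n(\theta)+\eta$. From the menu $\{(t,t)\mid 0\le t\le1\}$, type $\theta$ chooses $t=\max\{\theta-\eta,0\}$. So $\Rev\ge E[\theta]-\eta$. Letting $K\to\infty$ gives $L_1(n)\ge\rho_n(\theta)$.
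\end{proof}

\section{Concluding Remarks}\label{sec:con}

Uniform approximation by finite range mechanisms does not depend on the order that single-crossing places on types. The absence of alternations is enough. A second crossing can force the seller to design new bundles, but it leaves her worst-case revenue loss unchanged. With a third crossing, the worst-case loss from any fixed number of bundles equals that from one posted price.

The results have three limits. The seller's objective depends only on the bundle sold, so costs that depend on the buyer's type, as in insurance, are not covered. For infinite domains the selection is obtained by compactness, and we give no procedure for computing it. Finally, the construction may raise a type's winning probability, so it does not directly extend to several buyers who compete for the good.

\begin{thebibliography}{99}

\bibitem[Ackerman et al.(2020)]{AKP}
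\textsc{Ackerman, E., Keszegh, B., and P\'alv\"olgyi, D.} (2020): ``Coloring Hypergraphs Defined by Stabbed Pseudo-Disks and ABAB-Free Hypergraphs,'' \emph{SIAM Journal on Discrete Mathematics}, 34. arXiv:1902.08468.

\bibitem[Araujo and Moreira(2010)]{AM}
\textsc{Araujo, A., and Moreira, H.} (2010): ``Adverse Selection Problems without the Spence--Mirrlees Condition,'' \emph{Journal of Economic Theory}, 145, 1113--1141.

\bibitem[Bergemann and Schlag(2008)]{BS}
\textsc{Bergemann, D., and Schlag, K.} (2008): ``Pricing without Priors,'' \emph{Journal of the European Economic Association}, 6, 560--569.

\bibitem[Bergemann et al.(2021)]{BYZ}
\textsc{Bergemann, D., Yeh, E., and Zhang, J.} (2021): ``Nonlinear Pricing with Finite Information,'' \emph{Games and Economic Behavior}, 130, 62--84.

\bibitem[Carbajal and Mu'alem(2026)]{CM}
\textsc{Carbajal, J. C., and Mu'alem, A.} (2026): ``Evaluating the Performance of Approximation Mechanisms under Budget Constraints,'' arXiv:2602.14120.

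\bibitem[Chen et al.(2022)]{CIS}
\textsc{Chen, C.-H., Ishida, J., and Suen, W.} (2022): ``Signaling under Double-Crossing Preferences,'' \emph{Econometrica}, 90, 1225--1260.

\bibitem[Goswami(2024a)]{G1}
\textsc{Goswami, M. P.} (2024a): ``Strategy-proof Selling: a Geometric Approach,'' arXiv:2406.12279.

\bibitem[Goswami(2024b)]{G2}
\textsc{Goswami, M. P.} (2024b): ``Approximate Revenue from Finite Range Mechanisms,'' arXiv:2412.08342.

\bibitem[Hart and Nisan(2019)]{HN}
\textsc{Hart, S., and Nisan, N.} (2019): ``Selling Multiple Correlated Goods: Revenue Maximization and Menu-Size Complexity,'' \emph{Journal of Economic Theory}, 183, 991--1029.

\bibitem[Kulpa(1997)]{Kulpa}
\textsc{Kulpa, W.} (1997): ``The Poincar\'e--Miranda Theorem,'' \emph{American Mathematical Monthly}, 104, 545--550.

\bibitem[Kwak and Lee(2026)]{KL}
\textsc{Kwak, C., and Lee, J.} (2026): ``Bundling under Double-Crossing Preferences,'' working paper.

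\bibitem[Madar\'asz and Prat(2017)]{MP}
\textsc{Madar\'asz, K., and Prat, A.} (2017): ``Sellers with Misspecified Models,'' \emph{Review of Economic Studies}, 84, 790--815.

\bibitem[Matthews and Moore(1987)]{MM}
\textsc{Matthews, S., and Moore, J.} (1987): ``Monopoly Provision of Quality and Warranties: An Exploration in the Theory of Multidimensional Screening,'' \emph{Econometrica}, 55, 441--467.

\bibitem[Schottm\"uller(2015)]{Sch}
\textsc{Schottm\"uller, C.} (2015): ``Adverse Selection without Single Crossing: Monotone Solutions,'' \emph{Journal of Economic Theory}, 158, 127--164.

\bibitem[Wilson(1989)]{Wilson}
\textsc{Wilson, R.} (1989): ``Efficient and Competitive Rationing,'' \emph{Econometrica}, 57, 1--40.

\end{thebibliography}
\end{document}
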